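# The Limits of Compensation: On Ising Models and More

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much can be gained by compensating for a structural relaxation of the maximum a posteriori (MAP) task, and we give a worst-case answer for every graph of bounded degree. Suppose that a graph has $n$ vertices, and that $\delta n$ equivalence constraints must be relaxed before its treewidth drops to $w$. We show that this same graph carries an Ising model on which every sum-of-squares bound of degree $cw$ has error at least $cn$. Here $c>0$ depends only on $\delta$ and the maximum degree. Such bounds include REC-I compensations, dual decomposition, and the standard linear and semidefinite hierarchies. Hence, even for binary pairwise models, none of these yields an approximation scheme on a family of graphs unless relaxation alone does. The proof rests on a new structural fact: every such graph contains an expanding system of parity checks as a minor of linear size. Allowing polynomially many states, we further determine the entire trade-off between error and treewidth, on every bounded-degree graph, up to constant factors.

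## 1 Introduction

Treewidth tells us when exact MAP inference is affordable. When it is too large, a standard remedy is to relax equivalence constraints until it is small, as in mini-bucket elimination and node splitting [1, 2]. Each relaxed constraint costs some accuracy. Choi and Darwiche [3] proposed to win this accuracy back by *compensating*, that is, by adding parameters that leave the treewidth unchanged. Their REC-I approximation and dual decomposition [4] both take this form, and they often remove much of the error in practice.

This raises a structural question. Are there graphs on which relaxation needs a large treewidth to guarantee a good bound, while a sufficiently clever compensation needs only a small one? Known lower bounds do not settle the matter. Those that hold on all graphs concern exact inference, and those that concern approximation choose the graph to suit the proof.

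We show that, at bounded degree, there are no such graphs. We first place compensations in a much larger class of bounds, those certified by sums of squares. We then prove two lower bounds for this class, both on an arbitrary given graph. The first concerns errors proportional to the size of the model. It needs only Ising models without external fields, and its dependence on treewidth is linear, which is optimal. The second uses more states, and matches the guarantee of plain relaxation up to constant factors at every level of accuracy. Neither relies on a complexity assumption.

All proofs appear in the Appendix.

## 2 MAP Assignments

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and maximum degree at most $\Delta$, where $\Delta\ge3$. A *model on $G$* has a finite-state variable $X_v$ for each vertex and a log factor $f_{uv}$ for each edge. To fix the scale of errors, log factors take values in $[0,1]$. We write

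$$f(\mathbf x)=\sum_{uv\in E}f_{uv}(x_u,x_v),\qquad \mathsf{map}^\star=\max_{\mathbf x}f(\mathbf x).$$

An *Ising model* has states $\pm1$ and log factors $\frac12(1+J_{uv}x_ux_v)$, with couplings $J_{uv}\in[-1,1]$.

## 3 Relaxation

To relax an edge $uv$, we replace $X_v$ in $f_{uv}$ by a clone, and drop the equivalence constraint between the clone and $X_v$. If we relax a set $F$ of edges, the relaxed MAP value satisfies

$$\mathsf{map}^\star\le\mathsf{r\text{-}map}^\star\le\mathsf{map}^\star+|F|,$$

since resetting one clone costs at most 1. The relaxed graph is $G-F$ with some leaves attached. The guarantee of plain relaxation at treewidth $w\ge1$ is therefore

$$k_w(G)=\min\{|F| : G-F\text{ has treewidth at most }w\}.$$

We call $G$ *$(\delta,w)$-cohesive* if at least $\delta n$ edges must be deleted to leave only components with at most $w$ vertices. This holds in particular when $k_w(G)\ge\delta n$. A family of graphs is *hyperfinite* if, for every $\delta>0$, there is a $w$ for which no member is $(\delta,w)$-cohesive.

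## 4 Compensation

A compensation adds unary log factors $\theta(X_i)$ and $\theta(X_j)$ for each of the $k$ relaxed constraints $X_i\equiv X_j$. Let $\mathsf{c\text{-}map}(.)$ denote its MAP values. It is a REC-I compensation [3] if, for all relaxed constraints and all states $x$,

$$\mathsf{c\text{-}map}(X_i\!=\!x)=\mathsf{c\text{-}map}(X_j\!=\!x)=(1+k)[\theta(X_i\!=\!x)+\theta(X_j\!=\!x)].$$

We want limits that do not depend on this particular rule. Call a number $U$ a *degree-$r$ bound* for a model if

$$U-f(\mathbf x)=\sum_i h_i(\mathbf x)^2\quad\text{for all }\mathbf x,$$

where each $h_i$ is a sum of functions that each depend on at most $r$ variables. Let $\mathsf{s\text{-}map}^\star_r$ be the infimum of all such $U$. This is the dual form of the Lasserre hierarchy [5].

A nonnegative function of $r$ variables is itself such a square. So the class contains every linear programming (LP) bound built from clusters of at most $r$ variables [6], however the clusters are chosen. It also contains the following.

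**Proposition 1** *Suppose that relaxing $k$ equivalence constraints leaves treewidth at most $r-1$. Then each of the following is a degree-$r$ bound:*

- *the value $\mathsf{r\text{-}map}^\star$;*
- *the value $\mathsf{c\text{-}map}^\star$, if $\theta(X_i\!=\!x)+\theta(X_j\!=\!x)=0$ throughout (dual decomposition);*
- *the value $\frac1{1+k}\mathsf{c\text{-}map}^\star$, for a REC-I compensation.*

*Moreover, if $U$ is a degree-$r$ bound for the conditioned model at every leaf of a search tree of depth $j$, then $U$ is a degree-$(r+j)$ bound.*

In particular, for $r\ge2$, every model on $G$ satisfies

$$\mathsf{s\text{-}map}^\star_r-\mathsf{map}^\star\le k_{r-1}(G).\tag{1}$$

Our aim is to reverse this inequality. We begin with two idealized cases.

### 4.1 Intuitions: Parity Constraints

Consider a system $Az=\eta$ over $\mathbb F_2$, with its unknowns grouped into blocks. For a combination $y$ of the equations, let $|y^\top A|$ be the number of blocks on which $y^\top A$ is nonzero. If small combinations never cancel much, then low-degree reasoning cannot tell whether the system has a solution. The next proposition is a weighted form of an argument of Grigoriev [7] and Schoenebeck [8].

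**Proposition 2** *Let $\|y\|\ge0$ be a subadditive weight that vanishes exactly at $y=0$, and is at most $2R$ on each single equation. Suppose that $|y^\top A|\ge\|y\|$ whenever $\|y\|\le4R$. Then, for every $\eta$, there is a linear functional $\tilde{\mathbb E}$ on real functions of $z$ such that:*

1. *$\tilde{\mathbb E}[1]=1$;*
2. *$\tilde{\mathbb E}[h^2]\ge0$ if $h$ is a sum of functions of at most $R$ blocks each;*
3. *$\tilde{\mathbb E}[g]=0$ if $g$ is a function of a set of at most $R$ blocks, and $g$ vanishes whenever all equations supported on that set hold.*

To use this, we set each variable of a model to a function of at most $R/r$ blocks. Applying $\tilde{\mathbb E}$ to $U-f=\sum_ih_i^2$ then gives

$$\mathsf{s\text{-}map}^\star_r\ge\tilde{\mathbb E}[f].\tag{2}$$

### 4.2 Intuitions: An Ideal Graph

The usual gadgets for expressing parity with pairwise factors contain short cycles, and a given graph may have none. A star turns out to be enough. Attach one spin to four others, with signs $\xi_1,\dots,\xi_4$. Maximizing over the central spin yields

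$$|\xi_1x_1+\xi_2x_2+\xi_3x_3+\xi_4x_4|.$$

This equals 2 whenever $\prod_i\xi_ix_i=-1$, but averages only $3/2$ over random signs. We therefore look for many stars whose parity equations expand.

A *$(b,M)$ parity minor* of $G$ is a collection of disjoint connected vertex sets, each with at most $b$ vertices. The sets are divided into *bits* $Y$ and *checks* $Z\neq\emptyset$, so that:

- each check designates four distinct bits, and is joined to each of them by an edge of $G$;
- $|Z|\ge100|Y|$;
- for every set $S$ of at most $M$ checks, at least $|S|$ bits are designated by exactly one check in $S$.

**Proposition 3** *If $G$ has a $(b,M)$ parity minor with checks $Z$, then some Ising model on $G$ satisfies $\mathsf{s\text{-}map}^\star_r-\mathsf{map}^\star\ge|Z|/(8\Delta b)$ for all $1\le r\le M/16$.*

### 4.3 General Properties

This ideal structure is in fact present in every graph that resists relaxation.

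**Theorem 1** *For every $\Delta\ge3$ and $0<\delta\le1$ there are $c_0>0$ and $b$ with the following property. If $G$ is $(\delta,w)$-cohesive and $w\ge1/c_0$, then $G$ has a $(b,c_0w)$ parity minor with at least $c_0n$ checks.*

Together with Proposition 3, this gives our main result.

**Theorem 2** *For every $\Delta\ge3$ and $0<\delta\le1$ there is a $c>0$ with the following property. If $G$ is $(\delta,w)$-cohesive, and in particular if $k_w(G)\ge\delta n$, then some Ising model on $G$ satisfies*

$$\mathsf{s\text{-}map}^\star_r\ \ge\ \mathsf{map}^\star+cn\qquad\text{for all }1\le r\le cw.$$

So suppose that some degree-$r$ method has error below $cn$ on all Ising models on $G$. Then a plain relaxation of treewidth $\lceil r/c\rceil$ has error below $\delta n$ on *all* models on $G$. By Equation 1, the linear dependence on $w$ cannot be improved.

**Corollary 1** *For any family of graphs of bounded degree, the following are equivalent:*

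1. *The family is hyperfinite.*
2. *For every $\varepsilon>0$, relaxations of some fixed treewidth have error at most $\varepsilon n$ on all models on the family.*
3. *For every $\varepsilon>0$, bounds of some fixed degree have error at most $\varepsilon n$ on all Ising models on the family.*

**Corollary 2** *Suppose that every set $S$ of at most $n/2$ vertices of $G$ has at least $\gamma|S|$ boundary edges. Then some Ising model on $G$ has error at least $cn$ at every degree $1\le r\le cn$, where $c=c(\gamma,\Delta)>0$.*

The constant in Theorem 2 deteriorates as $\delta\to0$. This regime matters for graphs such as grids, where relaxing $O(n/w)$ edges suffices to reach treewidth $w$. With more states, we can cover it uniformly.

**Theorem 3** *Let $r\ge2$, and suppose that $k=k_{384\Delta r}(G)$ is positive. Then there is a model on $G$, with at most $(80m/k)^{16\Delta}$ states per variable, such that*

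$$\mathsf{s\text{-}map}^\star_r\ \ge\ \mathsf{map}^\star+k/64.$$

On every graph, and for every $r\ge2$, the worst-case error of the best degree-$r$ bound thus lies between $\frac1{64}k_{384\Delta r}(G)$ and $k_{r-1}(G)$.

## 5 An Algorithm to Find Parity Minors

We now describe the construction behind Theorem 1. Embedding a prescribed system of checks would in general require paths of logarithmic length, and the resulting error would be $o(n)$. We instead let the graph generate its own checks, using walks of constant length.

We first need a part of the graph in which small sets expand. Given vertex weights $\pi$, we *peel at rate $\alpha$ and limit $\lambda$* as follows. As long as the current graph has a set $S$ with $\pi(S)\le\lambda$ and fewer than $\alpha\pi(S)$ boundary edges, we remove it. The removed sets are the *parts*, and the induced graph that remains is the *core*. Peeling cuts at most $\alpha\pi(V)$ edges. In the core, every set with $\pi(S)\le\lambda$ has an edge boundary of size $|\partial S|\ge\alpha\pi(S)$.

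Next, consider the random walk on the core that moves to each neighbor with probability $1/(2\Delta)$, and otherwise stays in place. A *spider* consists of four independent walks of $\ell$ steps from a common center. The walks are its *legs*, and their endpoints are its *feet*.

Given a family of disjoint rooted trees, we call a spider *good* if its feet lie in trees $C_1,\dots,C_4$ respectively, and leg $j$ avoids $C_i$ for all $i\ne j$. Its *root paths* lead from each foot to the root of that foot's tree.

**Algorithm 1** Find-Parity-Minor

**input:** a $(\delta,w)$-cohesive graph $G$, and parameters $a,\ell,b,h,M$ (fixed in Appendix A.4)
**output:** a family of spiders
**main:**

1. $H\leftarrow$ the core of $G$, peeled with unit weights at rate $\delta/2$ and limit $w$
2. choose a maximal family of disjoint rooted trees in $H$, each with exactly $b$ vertices and depth at most $h$
3. at each vertex of $H$, draw a Poisson number of spiders with mean $a/b$, and keep only the good ones
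4. mark a spider if a leg of another spider meets one of its legs or root paths
5. mark a spider if one of its trees contains feet of at least $96a$ other spiders
6. among the spiders still unmarked, find every set of $j\le M$ spiders that is connected through shared trees and has its feet in fewer than $5j/2$ trees; mark all members of these sets
7. **return** the unmarked spiders

The legs of the surviving spiders become checks, and their root paths become bits. Two scales are at work. Long legs make the checks expand. Trees that are large but shallow let many checks share one bit, while their root paths occupy so little of the graph that legs rarely cross them. We use the algorithm only to prove existence, so the cost of Line 6 does not matter.

## 6 Discussion

For exact inference, treewidth is known to be necessary in several senses. These include running time under complexity assumptions [9], exactness of the Sherali–Adams hierarchy [10], and the size of extended formulations [11]. Those results do not give errors proportional to the size of the model.

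Such errors are known for linear-degree sums of squares on random parity systems [7, 8], and on instances obtained from them by reductions [12]. They are also known for the Sherali–Adams hierarchy on Max-Cut instances built from random graphs [13]. In each case the proof chooses the graph. One can move a hard instance onto a given expander as a minor or subdivision [14, 15], but this loses a logarithmic factor in both the degree and the error. Corollary 2 removes both losses, and Theorem 2 does not require global expansion at all.

The closest work is that of Romero, Wrochna and Živný [16]. They show that the Sherali–Adams hierarchy gives approximation schemes on structures that are close to bounded treewidth, and they raise the question of a converse when the number of states is unbounded. At bounded degree, Corollary 1 gives a converse for the stronger sum-of-squares hierarchy, with only two states and no closure assumption on the family. Theorems 2 and 3 make the converse quantitative for each individual graph.

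Several of our ingredients have precedents:

- Kun [17] samples short paths in an expander to obtain a graph of large girth, although his paths may overlap.
- Reading a parity bias from a predicate that is not itself parity goes back to Feige [18].
- Improving a deletion set by separating it into small groups is due to Gupta et al. [19].
- The equations behind Theorem 3 are those of a Tanner code [20] with random local codes.

The new steps are the minor of Theorem 1, and the constant-factor passage from $k_w(G)$ to an integrality gap in Theorem 3.

Our results have three limitations. First, they concern the worst parameters on a given graph, so they are consistent with the large gains observed in [3] on random grids. Second, we do not know whether Theorem 3 holds with a fixed number of states. Third, they apply to certified bounds, and not to arbitrary algorithms such as max-product belief propagation.

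On the last point, the proof of Proposition 3 is also a reduction. If 90% of the parity equations can be satisfied, then the stars average at least $1.8$, against at most $1.75$ for typical random signs. Any sufficiently accurate MAP algorithm would thus distinguish noisy parities from random bits on an expanding system. Tasks of this kind are conjectured to be hard [21], but we do not prove that they are.

## Appendix

### A.1 Proof of Proposition 1

Let $c(\mathbf x)$ be the objective of the compensated model. Eliminating a variable replaces the sum $g$ of the factors that mention it by the maximum of $g$ over that variable. The difference between this maximum and $g$ is nonnegative.

At treewidth at most $r-1$, there is an elimination order, ending in any prescribed variable $X$, in which each such $g$ has at most $r$ variables. By telescoping, both $\mathsf{c\text{-}map}^\star-c(\mathbf x)$ and $\mathsf{c\text{-}map}(X\!=\!x)-c(\mathbf x)$ are sums of nonnegative functions of at most $r$ variables. Here $x$ is the state of $X$ in $\mathbf x$. This remains true once each clone is set equal to its original.

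With clones so set, $c=f$ in the first two cases. For REC-I, the defining equations give

$$\mathsf{c\text{-}map}^\star-(1+k)f(\mathbf x)=[\mathsf{c\text{-}map}^\star-c(\mathbf x)]+\sum_{X_i\equiv X_j}[\mathsf{c\text{-}map}(X_i\!=\!x_i)-c(\mathbf x)],$$

and we divide by $1+k$.

For a search tree, multiply the identity at each leaf by the indicator of that leaf, and sum over the leaves. Each indicator equals its own square and depends on at most $j$ variables. ∎

### A.2 Proof of Proposition 2

Call $y$ *light* if $\|y\|\le2R$. If $y$ and $y'$ are light, then $\|y+y'\|\le4R$, and so

$$\|y+y'\|\le|(y+y')^\top A|.\tag{3}$$

Let $\chi_\omega(z)=(-1)^{\omega\cdot z}$. Define $\tilde{\mathbb E}[\chi_\omega]=(-1)^{y\cdot\eta}$ if $\omega=y^\top A$ for a light $y$, and $\tilde{\mathbb E}[\chi_\omega]=0$ otherwise. By Equation 3, such a $y$ is unique. Taking $y=0$ gives Property 1.

For vectors $\omega,\omega'$ with at most $R$ nonzero blocks each, write $\omega\sim\omega'$ if $\omega+\omega'=y^\top A$ for a light $y$. Equation 3 shows that this relation is transitive, so it is an equivalence relation. Choose a representative $\omega_0$ of each class, and put $e(\omega)=\tilde{\mathbb E}[\chi_{\omega+\omega_0}]$. Then $\tilde{\mathbb E}[\chi_\omega\chi_{\omega'}]$ equals $e(\omega)e(\omega')$ within a class, and 0 across classes. For $h=\sum_\omega\hat h(\omega)\chi_\omega$ as in Property 2, we get

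$$\tilde{\mathbb E}[h^2]=\sum_{\text{classes }Q}\Big(\sum_{\omega\in Q}\hat h(\omega)e(\omega)\Big)^2\ge0.$$

Finally, fix a set $B$ of at most $R$ blocks. For an equation $i$ supported on $B$, let $\psi_i=(-1)^{\eta_i}\chi_{A_i}$. Let $\omega$ also be supported on $B$. By Equation 3, if either of $\omega$ and $\omega+A_i$ comes from a light combination, then adding equation $i$ gives a light combination for the other. Hence $\tilde{\mathbb E}[\chi_\omega\psi_i]=\tilde{\mathbb E}[\chi_\omega]$.

It follows that $\tilde{\mathbb E}[g]=\tilde{\mathbb E}[g\prod_i(1+\psi_i)/2]$ for every function $g$ of $B$, where $i$ ranges over the equations supported on $B$. The product is the indicator that all of these equations hold, which gives Property 3. ∎

### A.3 Proof of Proposition 3

Put coupling 1 on a spanning tree of each bit and each check, and let $m_0$ be the number of these tree edges. Let $\beta=1/(\Delta b)$. For a check $Q$ with bits $Q_1,\dots,Q_4$, put coupling $\beta\xi_{Q,i}$ on one edge from $Q$ to $Q_i$, where $\xi_{Q,i}=\pm1$. All other couplings are 0. Writing $\mathcal E(\mathbf x)=\sum J_{uv}x_ux_v$, we have $f=(m+\mathcal E)/2$.

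Suppose that $\mathbf x$ is not constant on some bit or check. Making it constant there gains at least 2 in $\mathcal E$ on tree edges, and loses at most $2\beta\Delta b=2$ elsewhere. So some optimum is constant on every bit and check, and

$$\max\mathcal E=m_0+\beta\max_{\sigma\in\{\pm1\}^Y}\sum_{Q\in Z}\Big|\sum_{i=1}^4\xi_{Q,i}\sigma_{Q_i}\Big|.$$

Choose the signs uniformly at random. For a fixed $\sigma$, the $|Z|$ terms are independent, lie in $[0,4]$, and have mean $3/2$. By Hoeffding's inequality, their sum exceeds $\frac74|Z|$ with probability at most $e^{-|Z|/128}$. Since $|Z|\ge100|Y|$, we have $2^{|Y|}e^{-|Z|/128}<1$. We can therefore fix signs for which $\max\mathcal E\le m_0+\frac74\beta|Z|$.

Now write $\sigma=(-1)^z$, and consider the parity equations $\prod_i\xi_{Q,i}\sigma_{Q_i}=-1$. Let each unknown be a block, let $\|y\|$ count equations, and let $R=4r$. Since $4R\le M$, the last condition on a parity minor lets us apply Proposition 2.

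Set the spins in a bit $C$ to $\sigma_C$. Set the spins in a check $Q$ to the sign of $\sum_i\xi_{Q,i}\sigma_{Q_i}$, with ties going to $+1$. Set all remaining spins to $+1$. Each spin then depends on at most four blocks.

Each check contributes exactly $2\beta$ when its equation holds. By Property 3, $\tilde{\mathbb E}[\mathcal E]=m_0+2\beta|Z|$. Equation 2 now gives an error of at least $\beta|Z|/8$. ∎

### A.4 Proof of Theorem 1

**Parameters.** Set

$$\phi=\frac\delta2,\qquad p=\frac{\phi}{3\Delta},\qquad \rho=1-\frac{\phi^2}{4\Delta^2},\qquad a=\frac{400}{p^4},\qquad d=4a.$$

Choose $\ell$ large enough that

$$12(\ell+1)\rho^\ell\le p^4/2\qquad\text{and}\qquad\tau:=6a\rho^{2\ell}\le(640d)^{-24}.$$

For an integer $b$, let $h=\lceil\ln b/\ln(1+\frac{\phi}{4\Delta})\rceil$. Since $h=O(\log b)$, we can choose $b\ge4\ell$ so that

$$16a(\ell+1)(\ell+h+1)/b\le1/6.$$

All of these depend only on $\delta$ and $\Delta$. Finally, let $M=w/(4b(\Delta+1)^{2\ell})$. Our choice of $c_0$ below ensures that $M\ge1$.

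**The core is large.** Let $H$ have $n'$ vertices. Deleting the edges cut by peeling, together with all edges of $H$, leaves components with at most $w$ vertices. Hence $\delta n\le\delta n/2+\Delta n'/2$, which gives $n'\ge\delta n/\Delta$. Within $H$,

$$|\partial S|\ge\phi|S|\quad\text{whenever }|S|\le w.\tag{4}$$

**The trees cover at least $pn'$ vertices.** Let $D$ be the set of uncovered vertices. In any induced subgraph of $H[D]$, each ball of radius $h$ has fewer than $b$ vertices. Otherwise, breadth-first search would supply one more tree.

By the choice of $h$, some ball $B$ of radius less than $h$ therefore grows by a factor below $1+\phi/(4\Delta)$ when its radius increases by one. At most $\phi|B|/4$ edges leave $B$ in that subgraph. Removing such balls repeatedly, we partition $D$ into sets of size less than $b\le w$, with at most $\phi|D|/4$ edges between them.

By Equation 4, the boundaries of these sets in $H$ have total size at least $\phi|D|$. So at least $\phi|D|/2$ edges join $D$ to covered vertices. The covered fraction is then at least $\phi/(2\Delta+\phi)\ge p$.

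**Walks escape small sets.** The transition matrix $P$ of the walk is symmetric and doubly stochastic. Let $g$ be a real vector supported on a set $W$ with $|W|\le w$. We follow the usual proof of Cheeger's inequality. Applying Equation 4 to the level sets of $g^2$, and then Cauchy–Schwarz, gives

$$\phi\sum_vg_v^2\le\sum_{uv}|g_u^2-g_v^2|\le\Big(\sum_{uv}(g_u-g_v)^2\Big)^{1/2}\Big(2\Delta\sum_vg_v^2\Big)^{1/2}.$$

Since $g^\top Pg=\sum_v g_v^2-\frac1{2\Delta}\sum_{uv}(g_u-g_v)^2$, the principal submatrix of $P$ on $W$ has its eigenvalues in $[0,\rho]$.

A walk of at most $2\ell$ steps from a set $U$ stays within a set of at most $|U|(\Delta+1)^{2\ell}$ vertices. Consequently,

$$\mathbf 1_U^\top P^t\mathbf 1_U\le\rho^t|U|\qquad\text{for }t\le2\ell\text{ and }|U|\le4bM.\tag{5}$$

**Many spiders are good.** Let $\mu_0$ be the sum, over all centers, of the law of a spider. Its total mass is $n'$. Under $\mu_0$:

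- a given leg is at a given vertex at a given time with mass 1;
- two given legs are both in $U$, at times $s$ and $s'$ respectively, with mass $\mathbf 1_U^\top P^{s+s'}\mathbf 1_U$.

The legs are independent given the center. By Jensen's inequality, all four feet are therefore covered with mass at least $p^4n'$. Next, apply Equation 5 to each tree, and sum over trees, times and ordered pairs of legs. This shows that some leg meets the tree of another leg's foot with mass at most $12(\ell+1)\rho^\ell n'$. Good spiders thus have mass at least $p^4n'/2$.

Let $\mu$ be $\frac ab\mu_0$, restricted to good spiders. The spiders kept in Line 3 form a Poisson process with intensity $\mu$, and their expected number $\Lambda$ is at least $200n'/b$. The four trees of a good spider are distinct. For each tree $C$, and each set $T$ of at most $4M$ trees,

$$\mu(\text{a foot in }C)\le d,\qquad \mu(\text{at least two feet in trees of }T)\le\tau|T|.\tag{6}$$

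The second bound is Equation 5 with $t=2\ell$, summed over the six pairs of legs.

We use two standard properties of a Poisson process, both instances of the Mecke equation [22]. As seen from one of its points, the other points form a fresh copy of the process. Also, the expected number of $j$-tuples of distinct points that lie in a given set is the $\mu^{\otimes j}$-measure of that set.

**Line 4 marks at most $\Lambda/6$ spiders in expectation.** The legs and root paths of a spider contain at most $4(\ell+h+1)$ vertices. The spiders with a leg through a given vertex have intensity at most $4(\ell+1)a/b$. The product of these two numbers is at most $1/6$.

**Line 5 marks at most $\Lambda/6$ spiders in expectation.** By Equation 6 and Markov's inequality, a given tree contains feet of at least $96a=24d$ other spiders with probability at most $1/24$. A spider has four trees. After Line 5, each tree contains feet of at most $25d$ unmarked spiders.

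**Line 6 marks at most $\Lambda/6$ spiders in expectation.** Consider a set of $j$ spiders found in Line 6. We list it in breadth-first order, starting from any member, and number the trees as they first appear, breaking ties by leg index. That is, we take the trees in numerical order, and for each tree we append the unlisted members that have a foot in it. This tree is their *parent*. The parents' numbers form a nondecreasing sequence of length $j-1$ in $\{1,\dots,4j\}$, so there are at most $2^{5j}$ possible sequences.

Let $T_i$ be the set of trees of the first $i$ spiders. Call step $i\ge2$ *closing* if its spider has at least two feet in $T_{i-1}$. Every other step adds at least three trees. Since $|T_j|<5j/2$, more than $j/6$ steps are closing.

Define

$$q(C,T)=\mu(\text{one foot in }C\text{ and another in a tree of }T),$$

which is nondecreasing in $T$. By Equation 6,

$$\sum_{C\in T_j}q(C,T_j)\le4\tau|T_j|\le10\tau j.$$

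So at most $10\sqrt\tau\,j$ trees of $T_j$ have $q(C,T_j)>\sqrt\tau$. These trees are the parents of at most $250d\sqrt\tau\,j\le j/12$ spiders. Hence there is a set $I$ of at least $j/12$ closing steps such that, for each $i\in I$, the parent $C$ at step $i$ satisfies $q(C,T_{i-1})\le\sqrt\tau$. This last condition depends only on the parent's number and on the spiders *before* step $i$.

Now fix the parents' numbers and the set $I$, which can be done in at most $64^j$ ways. We bound the $\mu^{\otimes j}$-measure of the matching sequences by integrating from the last spider to the first:

- a step in $I$ contributes at most $\sqrt\tau$;
- any other step $i\ge2$ contributes at most $d$, by Equation 6;
- the first step contributes at most $\Lambda$.

The expected number of spiders marked in Line 6 is thus at most

$$\Lambda\sum_{j\ge1}j\,(64d\,\tau^{1/24})^j\le\Lambda\sum_{j\ge1}j\,10^{-j}<\Lambda/6.$$

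**The survivors form a parity minor.** In some outcome, at least $\Lambda/2\ge100n'/b$ spiders survive. Fix such an outcome.

For each tree that contains a survivor's foot, let its bit be the union of the survivors' root paths in that tree. The bits are disjoint and connected, each has at most $b$ vertices, and there are at most $n'/b$ of them.

For each survivor, follow leg $i$ from the center, and stop just before it first meets the spider's $i$-th root path. It does meet that path, at the foot if not earlier. The center is not on that path, because the other legs avoid $C_i$. Let the check be the union of these four initial segments. It is connected, has at most $4\ell\le b$ vertices, and is adjacent to each of its four bits.

By Line 4, this check avoids all other checks and the root paths of all other survivors. It also avoids its own root paths: segment $i$ avoids root path $i$ by construction, and avoids the other three because the spider is good. So all bits and checks are disjoint, and $|Z|\ge100|Y|$.

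Let $S$ be a set of at most $M$ checks. Applying Line 6 to each connected component of $S$, we find that $S$ designates $N\ge5|S|/2$ bits. If $u$ of these are designated exactly once, then $4|S|\ge u+2(N-u)$, and so $u\ge|S|$.

The theorem follows with

$$c_0=\min\Big\{\frac1{4b(\Delta+1)^{2\ell}},\ \frac{100\delta}{\Delta b}\Big\}.\qquad∎$$

### A.5 Proofs of Theorem 2 and its Corollaries

Take $c=c_0/(16\Delta b)$. If $cw<1$, there is nothing to prove. Otherwise $w\ge1/c_0$, and Theorem 2 follows from Theorem 1 and Proposition 3.

In Corollary 1, (1) implies (2) by Section 3, and (2) implies (3) by Proposition 1. If (1) fails, then for some $\delta\le1$ the family contains a $(\delta,w)$-cohesive graph for every $w$. Theorem 2 then contradicts (3) for any $\varepsilon<c$.

In Corollary 2, every partition into sets of at most $n/2$ vertices cuts at least $\gamma n/2$ edges. So $G$ is $(\min\{\gamma/2,1\},\lfloor n/2\rfloor)$-cohesive. ∎

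### A.6 Proof of Theorem 3

Discard the isolated vertices of $G$. Let $s=128\Delta r$, so that $k=k_{3s}(G)$, and let $\varepsilon=k/m$. We use the estimate $\sum_{i\le D}\binom Ni\le(eN/D)^D$ for $0<D\le N$, and the following standard fact [23].

*If a graph has treewidth greater than $3s$, then it has a set $T$ of $2s+1$ vertices such that, after deleting at most $s$ vertices, some component always contains more than $s$ vertices of $T$.*

To verify this, suppose that there is no such set. We build, by induction on $|W|$, a tree decomposition of any vertex set $W$ with bags of size at most $3s+1$, one of which contains a prescribed $T\subseteq W$ with $|T|\le2s+1$. If $|W|\le3s+1$, one bag suffices. Otherwise, enlarge $T$ to size $2s+1$, and take $B\subseteq W$ with $|B|\le s$ such that each component $C$ of $W\setminus B$ has at most $s$ vertices of $T$. Use the bag $T\cup B$, and recurse on each $C\cup B$ with prescribed set $(T\cap C)\cup B$. Each $C\cup B$ misses a vertex of $T$, so it is smaller than $W$.

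**An expanding subgraph.** We find a subgraph $H$, and integer weights $0\le\nu(v)\le\min\{\Delta,2\deg_G(v)\}$ on its vertices with total $K\ge k$, such that $\pi=\nu+\varepsilon\deg_G$ satisfies

$$|\partial_HS|\ge\pi(S)/8\quad\text{whenever }\pi(S)\le2s.\tag{7}$$

Let $F$ attain $k_{3s}(G)$, and start with $\nu=\deg_F$, so that $\pi(V)=4k$. Peel at rate $1/8$ and limit $2s$. This cuts at most $k/2$ edges.

Call a part *wide* if it induces treewidth greater than $3s$, and let $n_1$ be the number of wide parts. Each part contains at most $s$ edges of $F$. Deleting the cut edges, together with the edges of $F$ inside the core or inside wide parts, leaves treewidth at most $3s$. By the minimality of $k$,

$$k\le\frac k2+\frac{\nu(\text{core})}2+sn_1,\qquad\text{that is,}\qquad\nu(\text{core})+2sn_1\ge k.$$

In each wide part, take a set $T$ as in the fact above, and redefine $\nu$ to be 2 on $T$ and 0 elsewhere in the part. The part now has $\pi$-weight at most $4s+2+2s\le8s$. Peel it with the same rate and limit. This cuts at most $s$ edges, and each new part contains at most $s$ vertices of $T$.

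If we delete one end of each cut edge, some component contains more than $s$ vertices of $T$. This component must lie in the new core, which therefore has $\nu$-weight greater than $2s$. We let $H$ be the disjoint union of all the cores.

**Random local equations.** Let $t=32\lceil\log_2(40/\varepsilon)\rceil$. Give each edge of $H$ a block of $t$ unknowns. At each vertex $v$ of $H$, let $A_v$ be an independent, uniformly random binary matrix on the blocks incident to $v$, with

$$t\deg_H(v)/2+t\nu(v)/32$$

rows. Together these form a matrix $A$ with $t|E(H)|+tK/32$ rows. The *support* of a combination $y$ is the set of vertices whose rows it uses.

Let $S$ be a nonempty connected set in $H$ with $\pi(S)\le2s$. Let $j=|\partial_HS|$, and let $N$ be the number of edges of $H$ that meet $S$. Equation 7 gives

$$j\ge1,\qquad\nu(S)\le8j,\qquad\max\{|S|,N\}\le8j/\varepsilon.$$

The number of rows at vertices of $S$ is $t(N-j/2)+t\nu(S)/32$, which is at most $t(N-j/4)$.

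Let $\mathcal B_S$ be the event that some $y$ with support exactly $S$ has $|y^\top A|\le j/8$. For each such $y$, the vector $y^\top A$ is uniform on $N$ blocks. With $\Gamma=8e/\varepsilon$, a union bound gives

$$\Pr(\mathcal B_S)\le2^{t(N-j/4)}\cdot\Gamma^j\cdot2^{-t(N-j/8)}=(\Gamma2^{-t/8})^j.$$

For a given $j$, at most $\Gamma^j$ of these sets $S$ contain a given vertex. To see this, grow $S$ from that vertex, examining in a fixed order the edges that leave the current set. At most $8j/\varepsilon$ edges are examined, and the positions of the $j$ boundary edges among them determine $S$.

Put $x_S=(2\Gamma2^{-t/8})^j$. Our choice of $t$ gives $2\Gamma^22^{-t/8}\le\varepsilon/64$, so $\sum_{S\ni v}x_S\le\varepsilon/32$ for every $v$. Therefore

$$\prod_{S'\cap S\ne\emptyset}(1-x_{S'})\ge e^{-\varepsilon|S|/16}\ge2^{-j},\qquad\text{and so}\qquad\Pr(\mathcal B_S)\le x_S\prod_{S'\cap S\ne\emptyset}(1-x_{S'}).$$

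The event $\mathcal B_S$ depends only on the matrices at vertices of $S$. This is the hypothesis of the Lovász local lemma [24], so we can fix $A$ for which no $\mathcal B_S$ occurs.

Distinct components of a support meet disjoint sets of edges. Summing over components and using Equation 7,

$$|y^\top A|\ge\pi(\operatorname{supp}y)/64\quad\text{whenever }\pi(\operatorname{supp}y)\le2s.\tag{8}$$

Since $0<\pi(v)\le2\Delta$, each $A_v$ in particular has independent rows.

**The model.** Given right-hand sides $\eta=(\eta_v)$, let the states of $X_v$ be the solutions of $A_vz=\eta_v$. Their number is at least 1 and at most $2^{t\Delta/2}\le(80/\varepsilon)^{16\Delta}$. On an edge of $H$, the log factor is 1 if the two states agree on the block of that edge, and 0 otherwise. All other edges have log factor 0, and all other vertices have one state.

Suppose that some assignment has disagreements on at most $K/64$ edges. Then $\eta$ is determined by one value for each edge of $H$, the set of edges that disagree, and a second value for each of those edges. Since $k\le K\le4m$, the number of such $\eta$ is at most

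$$2^{t|E(H)|}\,(64e/\varepsilon)^{K/64}\,2^{tK/64}<2^{t|E(H)|+tK/32}.$$

The right side counts all choices of $\eta$. So we can fix $\eta$ for which $\mathsf{map}^\star<|E(H)|-k/64$.

Finally, apply Proposition 2 with $R=\Delta r$ and $\|y\|=\pi(\operatorname{supp}y)/64$. A single equation has weight at most $2\Delta/64\le2R$, and the remaining hypothesis is Equation 8, because $64\cdot4R=2s$.

Set $X_v$ to the values of the blocks at $v$ if these satisfy $A_vz=\eta_v$, and to a fixed state otherwise. Each variable then depends on at most $\Delta$ blocks. Each log factor on $H$ depends on at most $2\Delta\le R$ blocks, and equals 1 when the equations at its two ends hold. Thus $\tilde{\mathbb E}[f]=|E(H)|$, and Equation 2 completes the proof. ∎
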